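\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\Pl}{\mathcal{P}_\ell}
\newcommand{\Pfin}{\mathcal{P}_{\mathrm{fin}}}
\newcommand{\Sup}{\mathfrak{S}}
\newcommand{\Slow}{\underline{\mathfrak{S}}}
\newcommand{\Root}{\mathfrak{R}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\pt}{\mathbf{1}}
\newcommand{\that}{\widehat{\theta}}
\newcommand{\eps}{\epsilon}

\title{The limits of distribution free stationarity}
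\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  For which convex losses can one find a nearly stationary point of the
  population loss, in expectation and uniformly over sampling distributions?
  Areces and Duchi left this question open after treating its analogue for
  minimization. We give a necessary and sufficient condition for real-valued
  convex losses on the line, and we show that the answer does not extend to
  the plane. Every bounded, uniformly Lipschitz scalar estimating equation
  with approximate roots, monotone or not, embeds in a family of smooth,
  strictly convex, coercive losses on $\R^2$ with nearly the same minimax
  risk. This yields a countable family that meets the condition but is
  unsolvable. It also yields an explicit family whose solvability, for
  finitely supported distributions and estimators not required to be
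  measurable, is independent of ZFC. For Borel estimators the second family is
  unsolvable, although each of its countable subfamilies is solvable.
\end{abstract}

\section{Introduction}

Let $\ell_z : \R^d \to \R$, $z \in \cZ$, be a known family of convex losses,
and let $L_P(\theta) = \E_P[\ell_Z(\theta)]$ be the population loss under an
unknown distribution $P$. From an i.i.d.\ sample $Z_1^n$ we would like to find
a point with small \emph{stationarity error}
\begin{equation}
  \label{eqn:err}
  \err_P(\theta) := \dist(0, \partial L_P(\theta))
  - \inf_{\theta' \in \R^d} \dist(0, \partial L_P(\theta')).
\end{equation}
The infimum vanishes if $L_P$ is bounded below, and if $L_P$ is also
differentiable, the error is $\norm{\nabla L_P(\theta)}$. For quantile losses it
measures the error in coverage. We call the problem \emph{solvable} if the
minimax risk
\begin{equation}
  \label{eqn:minimax}
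  \Sup_n := \inf_{\that} \sup_{P} \E_{P^n}\big[\err_P(\that(Z_1^n))\big]
\end{equation}
tends to zero, where the only requirement on $P$ is that $L_P$ exist.

Areces and Duchi~\cite{AD} study this question with excess loss in place of
$\err_P$. Under an achievability assumption, they show in every finite
dimension that minimization is possible exactly when the losses are uniformly
Lipschitz on compact sets interior to the domain and near minimizers exist in
compact sets that do not depend on $P$. They introduce the
error~\eqref{eqn:err} for $d = 1$, prove that a global Lipschitz bound suffices
to make it small, and ask for a characterization of the losses for which this
is possible. We determine how far such a characterization can go. On the line,
the answer is the following condition.

\medskip
\noindent\fbox{\parbox{0.97\textwidth}{\textbf{Condition S.}
    For every $\eps > 0$ there is $\delta \in (0,\frac12]$ with the following
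    property. Each finitely supported $Q$ has a point $\theta$ such that
    \[
      \err_{(1-\gamma) Q + \gamma Q'}(\theta) \le \eps
      \quad \text{for all } \gamma \in [0,\delta]
      \text{ and all finitely supported } Q'.
    \]}}
\medskip

\noindent
For losses on the line that are bounded below, it reduces to a check on
individual losses. In higher dimensions it remains necessary and sufficient for
differentiable losses that are bounded below and whose partial derivatives form
VC-subgraph classes.

Our main results concern what happens without the VC hypothesis. Already for
$d = 2$, and for smooth losses with unique population minimizers, stationarity
is as general as solving a bounded, Lipschitz, \emph{nonmonotone} scalar
estimating equation. Condition~S is then insufficient. Moreover, unlike the
conditions for minimization, solvability is not determined by countable
subfamilies of the losses. If we restrict to finitely supported distributions
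and drop measurability of the estimator, which changes nothing on the line,
then the usual axioms of set theory (ZFC) do not decide it.

Earlier work on stationary points of stochastic convex problems mostly assumes
a global bound on the gradients or their variance, and then asks about
consistency and rates. Foster et al.~\cite{Foster} bound the sample complexity
for smooth problems. Areces, Duchi and Sommers~\cite{ADS1,ADS2} treat nonsmooth
problems in $\R^d$, in the second paper through random tilts, and show that the
dimension must enter the rates. Ruan~\cite{Ruan} obtains uniform laws for
subdifferentials under VC conditions, while Tian and Royset~\cite{TR} show that
such laws can fail for convex losses in the plane. Their example is the closest
precedent for the role of the second dimension here. It concerns the empirical
subdifferential, whereas our lower bounds concern all estimators.

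Ben-David et al.~\cite{BHMSY} discovered that learnability can be independent
of ZFC. Their learner must capture most of the mass of a finitely supported
distribution on $[0,1]$ with a finite set. Hart~\cite{Hart} relates the result
to a theorem of Kuratowski~\cite{Kuratowski} and shows that the associated
compression schemes cannot be Borel. We use their estimator under the continuum
hypothesis. Their impossibility argument does not transfer directly: a
continuous gradient is determined by its values at countably many points, so we
need an example with countably many hypotheses. We obtain one using random
reals, in the spirit of Friedman's Fubini theorem for nonmeasurable
functions~\cite{Friedman}.

Section~\ref{sec:results} states the results, first for the line and then for
the plane. Section~\ref{sec:proofs} proves them, and
Section~\ref{sec:discussion} describes what remains open.

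\paragraph{Notation}
We write $\pt_z$ for the point mass at $z$, $P_n$ for the empirical
distribution, $Pg$ for $\int g\,dP$, and $[t]_+ = \max\{t,0\}$. Norms are
Euclidean, $\N = \{1,2,\ldots\}$, and $D_-$, $D_+$ are the left and right
derivatives. The letter $C$ denotes a numerical constant that may change from
line to line.

\section{Minimax bounds on the stationarity error}
\label{sec:results}

\subsection{Two versions of the risk}

We assume that $\ell_z(\theta)$ is measurable in $z$. Let $\Pl$ consist of the
distributions with $\E_P|\ell_Z(\theta)| < \infty$ for every $\theta$, and let
$\Pfin \subset \Pl$ consist of the finitely supported ones. In the
risk~\eqref{eqn:minimax}, $P$ ranges over $\Pl$ and $\that$ over measurable
maps $\cZ^n \to \R^d$. For lower bounds we also consider
\[
  \Slow_n := \inf_{\that} \sup_{P \in \Pfin}
  \E_{P^n}\big[\err_P(\that(Z_1^n))\big],
\]
where now $\that$ may be randomized and need not be measurable in the sample.
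Formally, it is an arbitrary map from $\cZ^n$ to distributions on $\R^d$. The
expectation over the sample is a finite sum, so it is always defined. We have
$\Slow_n \le \Sup_n$.

\subsection{The minimax bounds: the line}

The first theorem needs no assumption on the losses beyond those above.

\begin{theorem}
  \label{thm:line}
  Let $d = 1$. If Condition~S holds, then $\Sup_n \to 0$. If it fails, then
  $\inf_n \Slow_n > 0$.
\end{theorem}

To make the condition explicit, define
\[
  \Theta_M := \{\theta \mid \dist(0, \partial \ell_z(\theta)) \le M
  \text{ for all } z \in \cZ\}.
\]
These sets, which may be unbounded, take over the role that compact sets have
in minimization.

\begin{corollary}
  \label{cor:explicit}
  Let $d = 1$ and let each loss be bounded below. Then $\Sup_n \to 0$ if and
  only if for every $\eps > 0$ there is $M < \infty$ such that each $z \in \cZ$
  has a point $\theta \in \Theta_M$ with
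  $\dist(0, \partial \ell_z(\theta)) \le \eps$.
\end{corollary}

\begin{example}
  The loss $\ell_z(\theta) = |\theta - z| + e^{-\theta}$, $z \in \R$, is
  minimized at $[z]_+ \in \Theta_2$. The problem is solvable, although the
  losses are not Lipschitz and no compact set contains near minimizers of all
  of them.
\end{example}

\begin{example}
  Enlarge the solvable family $\{|\theta - z|\}_{z \in \R}$ by the single loss
  $\theta^2$. Every $\Theta_M$ is now bounded, so some absolute loss has slope
  $1$ throughout it. The problem is unsolvable, although the losses are
  uniformly Lipschitz on compact sets.
\end{example}

Condition~S also gives the answer in higher dimensions when the gradients have
bounded combinatorial complexity.

\begin{proposition}
  \label{prop:vc}
  Let $d \ge 1$ and let each loss be differentiable and bounded below. If
  $\Sup_n \to 0$, then Condition~S holds. The converse is true if each class
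  $\{z \mapsto \partial_j \ell_z(\theta) \mid \theta \in \R^d\}$, $j \le d$, is
  VC-subgraph.
\end{proposition}

\subsection{The minimax bounds: the plane}

Call a family of losses on $\R^2$ \emph{regular} if
\begin{itemize}
\item each $\ell_z$ is strictly convex, coercive and differentiable, with
  $2$-Lipschitz gradient;
\item $\norm{\nabla \ell_z(\theta)} \le 2 + |\theta_2|$ for all $z$ and
  $\theta$;
\item $L_P$ has a unique minimizer for each $P \in \Pl$.
\end{itemize}
For such families $\err_P = \norm{\nabla L_P}$, and every hypothesis of
Proposition~\ref{prop:vc} holds except possibly the VC property.

An \emph{estimating function} is a map $\psi : \R \times \cX \to [-1,1]$,
measurable in $x$ and Lipschitz in $t$ with a constant independent of $x$, such
that $\Psi_Q(t) := \E_Q[\psi(t,X)]$ satisfies $\inf_t |\Psi_Q(t)| = 0$ for
every finitely supported $Q$. We do not require monotonicity in $t$. Its
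minimax risk is
\[
  \Root_n(\psi) := \inf_{\widehat t} \sup_{Q}
  \E_{Q^n}\big|\Psi_Q(\widehat t(X_1^n))\big|,
\]
with estimators and distributions as in $\Slow_n$. One additional coordinate
converts any such equation into a convex problem.

\begin{theorem}
  \label{thm:embed}
  For every estimating function $\psi$ there is a regular family on $\R^2$,
  indexed by $\cZ = \cX \times \N$, that satisfies Condition~S and, for all $n$,
  \[
    \Root_n(\psi) \le \Slow_n \le \Root_n(\psi) + C n^{-1/5}.
  \]
\end{theorem}

Our first application shows that Theorem~\ref{thm:line} fails for $d = 2$ and
that the VC hypothesis in Proposition~\ref{prop:vc} cannot be dropped.

\begin{theorem}
  \label{thm:countable}
  There is a countable regular family on $\R^2$ that satisfies Condition~S, even
  with $Q$ and $Q'$ ranging over all of $\Pl$, and for which $\Slow_n \ge 1$
  for all $n$.
\end{theorem}

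One might hope to repair this with a stronger condition of the same type. The
second application rules that out.

\begin{theorem}
  \label{thm:zfc}
  There is an explicitly defined regular family on $\R^2$, indexed by the Borel
  space $\cZ = \{0,1\}^\N \times \N$, with the following properties.
  \begin{enumerate}
  \item[(i)] $\Sup_n \ge \frac12$ for all $n$, while every countable subfamily
    has $\Sup_n \le C n^{-1/5}$.
  \item[(ii)] Under the continuum hypothesis, $\Slow_n \le C n^{-1/5}$ for all
    $n$.
  \item[(iii)] After adding $\aleph_\omega$ random reals to a model of ZFC,
    $\Slow_n \ge \frac12$ for all $n$.
  \end{enumerate}
  Hence, if ZFC is consistent, it neither proves nor refutes that
  $\Slow_n \to 0$ for this family.
\end{theorem}

Part~(i) is an ordinary theorem about measurable estimators. To interpret it,
note that the conditions of~\cite{AD} hold for a family exactly when they hold
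for all its countable subfamilies, because a sequence of losses or of finitely
supported distributions witnesses any failure. The same is true of Condition~S:
the sets $\{\theta \mid \err_P(\theta) > \eps\}$ are open, and every open cover
of $\R^d$ has a countable subcover. By part~(i), no condition with this
property characterizes solvability in the plane.

\subsection{Proof outlines}

As in the classical argument of Bahadur and Savage~\cite{BS}, an estimator
cannot reliably detect contamination of mass $1/(2n)$. It must therefore avoid
points at which some possible loss has a very large gradient. On the line the
remaining points form an interval, on which the derivatives are monotone in
$\theta$ and so can be estimated uniformly.

In the plane, a loss that grows like $\theta_2^2$ confines the estimator, in
expectation, to a strip $|\theta_2| \lesssim n$. We use losses whose gradients
vary so slowly that this strip is effectively the axis $\theta_2 = 0$. Along
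the axis, convexity forces $\partial_1 \ell_z$ to be monotone. But a slight
increase in $\partial_1 \ell_z$ over a long distance leaves $\partial_2 \ell_z$
free to oscillate, and we let it trace out $\psi$.
Theorems~\ref{thm:countable} and~\ref{thm:zfc} then follow from two choices of
$\psi$.

\section{Proofs of the main results}
\label{sec:proofs}

\subsection{Background on convex functions}

Let $d = 1$ and $P \in \Pl$. The derivatives $D_\pm \ell_z(\theta)$ lie between
$\ell_z(\theta) - \ell_z(\theta - 1)$ and $\ell_z(\theta+1) - \ell_z(\theta)$.
They are therefore integrable, and
$D_\pm L_P(\theta) = \E_P[D_\pm \ell_Z(\theta)]$. Let
$a_z \in [-\infty,\infty)$ and $b_z \in (-\infty,\infty]$ be the limiting slopes
of $\ell_z$ at $-\infty$ and $+\infty$. By monotone convergence, those of $L_P$
are $a_P = \E_P[a_Z]$ and $b_P = \E_P[b_Z]$. The infimum in~\eqref{eqn:err}
equals $\max\{a_P, -b_P, 0\}$, so $\err_P = \max\{e_P^+, e_P^-\}$, where
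\[
  e_P^+(\theta) := \big[D_- L_P(\theta) - \max\{a_P, 0\}\big]_+,
  \qquad
  e_P^-(\theta) := \big[\min\{b_P, 0\} - D_+ L_P(\theta)\big]_+.
\]
The function $e_P^+$ is nondecreasing, and $e_P^-$ is nonincreasing and right
continuous. The strong law of large numbers, allowing infinite means for $a_Z$
and $b_Z$, gives for each fixed $\theta$
\begin{equation}
  \label{eqn:slln}
  e^\pm_{P_m}(\theta) \to e^\pm_P(\theta)
  \quad \text{almost surely as } m \to \infty.
\end{equation}
In particular, a bound on $e^\pm_P(\theta)$ that is valid on $\Pfin$ is valid
on $\Pl$.

If $g_\theta(z) \in [-M,M]$ is nondecreasing and left or right continuous in
$\theta$ on an interval, then the subgraphs of the $g_\theta$ are nested. The
maximal inequality for VC-subgraph classes~\cite[Thms.~2.6.7 and~2.14.1]{VW}
gives
\begin{equation}
  \label{eqn:monotone}
  \E \sup_\theta |(P_n - P) g_\theta| \le C M / \sqrt{n}.
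\end{equation}

Finally, for convex $F : \R^2 \to \R$ and $k > 0$, the Moreau envelope
$f(\theta) = \min_y \{F(y) + \frac{1}{2k}\norm{\theta - y}^2\}$ is convex, has a
$(1/k)$-Lipschitz gradient, and satisfies~\cite[Chs.~12 and~16]{BC}
\begin{equation}
  \label{eqn:moreau}
  \nabla f(\theta) = g \quad \text{if and only if} \quad
  g \in \partial F(\theta - k g).
\end{equation}

\subsection{Proof of Theorem~\ref{thm:line}}

\subsubsection{Necessity}

Suppose that $\inf_n \Slow_n = 0$. Given $\eps > 0$, choose $n$ and an estimator
with worst-case risk at most $\eps/4$, and put $\delta = 1/(2n)$. For
$Q \in \Pfin$, let $\nu$ be the law of the estimator under $Q^n$, and let
$\theta$ be a median of $\nu$. If $P = (1-\gamma) Q + \gamma Q'$ with
$\gamma \le \delta$ and $Q' \in \Pfin$, then
$P^n \ge (1-\gamma)^n Q^n \ge \frac12 Q^n$, so $\int \err_P \, d\nu \le \eps/2$.
Since $e_P^\pm$ are monotone, $\err_P \ge \err_P(\theta)$ on one of the two
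closed half-lines ending at $\theta$. That half-line has $\nu$-mass at least
$\frac12$. Thus $\err_P(\theta) \le \eps$, which is Condition~S.

\subsubsection{Sufficiency when the minimal slopes are bounded}
\label{sec:bounded-slopes}

Assume Condition~S, and fix $\eps \in (0,1]$ and the corresponding $\delta$. Say
that $\theta$ is \emph{robust for $Q$} if it has the property in the condition,
and let $W$ be the set of points that are robust for some $Q \in \Pfin$. We
first suppose that $R := \sup_z \max\{a_z, -b_z, 0\}$ is finite.

\begin{lemma}
  \label{lemma:confine}
  If $R < \infty$, then $W \subset \Theta_M$ for some $M < \infty$.
\end{lemma}
\begin{proof}
  Let $\theta$ be robust for $Q$. For $P = (1-\delta) Q + \delta \pt_z$ we have
  $\dist(0, \partial L_P(\theta)) \le R + 1$, that is,
  \begin{align*}
    \delta D_- \ell_z(\theta) &\le R + 1 - (1-\delta) D_- L_Q(\theta), \\
    -\delta D_+ \ell_z(\theta) &\le R + 1 + (1-\delta) D_+ L_Q(\theta).
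  \end{align*}
  The right sides do not depend on $z$, so a fixed $\theta_0 \in W$ lies in
  $\Theta_{M_0}$ for some finite $M_0$. If $\theta \in W$ exceeds $\theta_0$,
  then $D_\pm \ell_z(\theta) \ge D_+ \ell_z(\theta_0) \ge -M_0$ for all $z$. The
  first inequality now gives $\theta \in \Theta_M$ with
  $M = (R + 1 + M_0)/\delta$. The case $\theta < \theta_0$ is symmetric.
\end{proof}

The set $I = \Theta_M$ is a nonempty closed interval, with endpoints
$\alpha \le \beta$ that may be infinite. Every $Q \in \Pfin$ has a robust point
in $I$. Monotonicity and~\eqref{eqn:slln} therefore give, for all $P \in \Pl$,
\begin{equation}
  \label{eqn:endpoints}
  e_P^+(\alpha) \le \eps \text{ if } \alpha > -\infty,
  \qquad
  e_P^-(\beta) \le \eps \text{ if } \beta < \infty.
\end{equation}
We have $|D_- \ell_z| \le M$ on $I \setminus \{\alpha\}$ and
$|D_+ \ell_z| \le M$ on $I \setminus \{\beta\}$. Let $\Delta$ be the largest
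deviation $|D_\pm L_{P_n} - D_\pm L_P|$ on these respective sets, or zero if
they are empty. By~\eqref{eqn:monotone}, $\E\Delta \le CM/\sqrt n$.

If $L_{P_n}$ attains its minimum over $I$, let $\that$ be the minimizer nearest
to zero. Otherwise $L_{P_n}$ decreases strictly toward an infinite end of $I$,
and $\err_{P_n}$ tends to zero in that direction. We then let $\that$ be the
first integer, in a fixed enumeration, that is interior to $I$ and has
$\err_{P_n}(\that) \le \eps$. This estimator is measurable, and one of the
following holds.
\begin{enumerate}
\item[(a)] $\that = \alpha$. Then $e_P^+(\that) \le \eps$
  by~\eqref{eqn:endpoints}.
\item[(b)] $\that > \alpha$ and $D_- L_{P_n}(\that) \le 0$. Then
  $e_P^+(\that) \le \Delta$.
\item[(c)] $\alpha = -\infty$ and $D_- L_{P_n}(\that) \le a_{P_n} + \eps$. Then
  $|a_{P_n} - a_P| \le \Delta$, so $e_P^+(\that) \le \eps + 2\Delta$.
\end{enumerate}
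The same reasoning applies to $e_P^-$. Hence $\Sup_n \le \eps + CM/\sqrt n$, and
$\eps$ was arbitrary.

\subsubsection{Sufficiency when the minimal slopes are unbounded}

If $R = \infty$, then after reflecting $\theta$ we may assume that
$\sup_z a_z = \infty$. Let $\theta$ be robust for $Q$ and let $z \in \cZ$.
Choose $z'$ with $a_{z'}$ so large that
$P = (1-\delta) Q + \frac{\delta}{2}(\pt_z + \pt_{z'})$ has
$D_- L_P(\theta) > \eps$. As $e_P^+(\theta) \le \eps$, we must have $a_P > 0$ and
$D_- L_P(\theta) - a_P \le \eps$. It follows that every $a_z$ is finite, and that
the nonnegative functions $h_\theta(z) := D_- \ell_z(\theta) - a_z$ satisfy
\begin{equation}
  \label{eqn:h}
  Q h_\theta \le 2\eps \quad \text{and} \quad
  \sup_z h_\theta(z) \le M := 2\eps/\delta
  \qquad \text{whenever $\theta$ is robust for $Q$.}
\end{equation}
The set $I = \{\theta \mid \sup_z h_\theta(z) \le M\}$ contains $W$. It is a
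closed interval from $-\infty$ to some $\beta \le \infty$. If $W = \{\beta\}$,
the constant estimator $\beta$ has error at most $\eps$ by~\eqref{eqn:slln}. We
may thus assume that some $\theta_0 < \beta$ is robust for some $Q_0$. We record
two bounds on $e_P^-$, valid for all $P \in \Pl$.

First, $e_P^- \le M'$ everywhere, for some $M' < \infty$ independent of $P$.
Indeed, $c_P(\theta) = \min\{b_P,0\} - D_+ L_P(\theta)$ is concave in $P$, so
robustness gives
$(1-\delta) c_{Q_0}(\theta_0) + \delta c_{Q'}(\theta_0) \le \eps$ for all
$Q' \in \Pfin$. With~\eqref{eqn:slln}, this bounds $e_P^-(\theta_0)$ uniformly.
For any other $\theta$ we have
$c_P(\theta) - c_P(\theta_0) \le D_+ L_P(\theta_0) - a_P \le M$, because
$\theta_0 < \beta$.

Second,
\begin{equation}
  \label{eqn:far-enough}
  e_P^-(\theta) \le \eps \quad \text{if } \theta \notin I
  \text{ or } P h_\theta > 2\eps.
\end{equation}
By~\eqref{eqn:h} and the strong law, such a $\theta$ almost surely lies to the
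right of the robust points of $P_m$ for all large $m$. Then
$e^-_{P_m}(\theta) \le \eps$, and~\eqref{eqn:slln} gives the claim.

Now set
\[
  \tau = \sup\{\theta \in I \mid P_n h_\theta \le 3\eps\},
  \qquad
  \Delta = \sup_{\theta \in I} |(P_n - P) h_\theta|.
\]
The set defining $\tau$ is nonempty by~\eqref{eqn:h}. Let $\that = \tau$ if
$\tau$ is finite and $\that = 0$ otherwise. If $\tau = \infty$, then
$\err_P \le b_P - a_P \le 3\eps + \Delta$ everywhere. If $\tau < \infty$, left
continuity of $h_\theta$ gives $e_P^+(\tau) \le P h_\tau \le 3\eps + \Delta$. If
in addition $\Delta \le \eps$, then~\eqref{eqn:far-enough} applies to every
$\theta > \tau$, and right continuity gives $e_P^-(\tau) \le \eps$. Using the
bound $M'$ when $\Delta > \eps$, Markov's inequality and~\eqref{eqn:monotone}
yield
\[
  \E[\err_P(\that)] \le 3\eps + (1 + M'/\eps)\, C M/\sqrt n.
\]
This completes the proof of Theorem~\ref{thm:line}. \qed

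\subsection{Proofs of Corollary~\ref{cor:explicit} and Proposition~\ref{prop:vc}}

In both statements the losses are bounded below, so
$\err_Q(\theta) = \dist(0,\partial L_Q(\theta))$ for $Q \in \Pfin$. This is convex
in $Q$. Consequently
\begin{equation}
  \label{eqn:mix}
  \err_{(1-\gamma)Q + \gamma Q'}(\theta) \le \err_Q(\theta) + \gamma M
  \quad \text{for } \theta \in \Theta_M.
\end{equation}

\paragraph{The corollary.}
Necessity follows from Theorem~\ref{thm:line} and Lemma~\ref{lemma:confine},
with $Q = \pt_z$. Conversely, let $Q$ have support $\{z_i\}$, and choose
$\theta_i \in \Theta_M$ with $\dist(0,\partial \ell_{z_i}(\theta_i)) \le \eps$.
Then $D_- L_Q(\min_i \theta_i) \le \eps$ and
$D_+ L_Q(\max_i \theta_i) \ge -\eps$. A minimizer of $L_Q$ over
$[\min_i \theta_i, \max_i \theta_i] \subset \Theta_M$ therefore has error at most
$\eps$. Inequality~\eqref{eqn:mix} gives Condition~S, and
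Theorem~\ref{thm:line} applies. \qed

\paragraph{The proposition.}
Let a nonrandomized estimator have worst-case risk at most $\eps$ at sample
size $n$. Fix a sample $z_1^n$ with empirical distribution $Q$, fix $z \in \cZ$,
and put $Q' = \frac12(Q + \pt_z)$. The sample has probability at least
$(2n)^{-n}$ under both $Q$ and $Q'$. So $\nabla L_Q$ and $\nabla L_{Q'}$ have norm
at most $(2n)^n \eps$ at $\that(z_1^n)$. As
$\nabla \ell_z = 2\nabla L_{Q'} - \nabla L_Q$, the estimator takes all its values
in $\Theta_M$ for $M = 3(2n)^n\eps$. For each finitely supported distribution,
one of these values has error at most $\eps$, and~\eqref{eqn:mix} gives
Condition~S.

Conversely, comparing $\gamma = 0$ with $\gamma = \delta$ in Condition~S shows
that every $Q \in \Pfin$ has a point of error at most $\eps$ in $\Theta_M$,
where $M = 2\eps/\delta$. Fix a dense sequence in $\Theta_M$, and let $\that$ be
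its first member with $\norm{\nabla L_{P_n}(\that)} < 2\eps$. Such a member
exists because gradients of differentiable convex functions are continuous.
Then
\[
  \err_P(\that) \le 2\eps + \sup_{\theta \in \Theta_M}
  \norm{\nabla L_{P_n}(\theta) - \nabla L_P(\theta)}.
\]
For bounded VC-subgraph classes, the expectation of the supremum tends to zero
uniformly in $P$~\cite[Thms.~2.6.7 and~2.14.1]{VW}. \qed

\subsection{Proof of Theorem~\ref{thm:embed}}

\subsubsection{Constructing the losses}

Rescaling $t$ does not change $\Root_n(\psi)$, so we assume that $\psi$ is
$1$-Lipschitz in $t$. The function $\sigma(w) = \frac{w}{2}\sin\log(1+w)$ is
$1$-Lipschitz on $[0,\infty)$ and takes every real value at arbitrarily large
arguments. For $u \ge 1$ put
\[
  t(u) := \sigma(\log u), \qquad
  g_u(x) := \big(-1/u,\ \psi(t(u), x)\big).
\]
The next lemma prescribes these vectors as gradients along an axis. Its proof
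verifies the smooth convex interpolation inequality of Taylor, Hendrickx and
Glineur~\cite{THG}.

\begin{lemma}
  \label{lemma:interpolate}
  For each $x \in \cX$ and $k \in \N$ there is a convex
  $f_{x,k} : \R^2 \to \R$, measurable in $x$, whose gradient is
  $(1/k)$-Lipschitz, takes values in $[-\frac{1}{5k}, 0] \times [-1,1]$, and
  satisfies
  \[
    \nabla f_{x,k}(\theta_1, 0) = g_{u_k(\theta_1)}(x),
    \qquad \text{where } u_k(\theta_1) := \sqrt{\max\{\theta_1, 25k^2\}}.
  \]
\end{lemma}
\begin{proof}
  We suppress $x$. Let $u, v \ge 5k$ and $q = \min\{u,v\}/\max\{u,v\}$. The
  first coordinates of $g_u$ and $g_v$ differ by at most $1 - q$. The second
  differ by at most $\min\{2, \log(1/q)\} \le 3(1-q)$, as one sees by treating
  $q \le \frac13$ and $q > \frac13$ separately. Thus
  \[
    \norm{g_u - g_v}^2 \le \frac{10 (u-v)^2}{\max\{u,v\}^2}
    \le \frac{2}{k} \cdot \frac{(u-v)^2}{v}.
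  \]
  Define points and affine functions by
  \[
    y_u = (u^2, 0) - k g_u, \qquad
    A_u(y) = -2u - \frac{k}{2}\norm{g_u}^2 + \langle g_u, y - y_u\rangle.
  \]
  Expanding, and using $-2u + 2v + (u^2 - v^2)/v = (u-v)^2/v$, we find
  \[
    A_u(y_u) - A_v(y_u) = \frac{(u-v)^2}{v} - \frac{k}{2}\norm{g_u - g_v}^2
    \ge 0.
  \]
  So $F = \sup_{v \ge 5k} A_v$ agrees with $A_u$ at $y_u$. All the slopes $g_v$
  lie in the stated rectangle. Hence $F$ is finite, its subgradients lie in that
  rectangle, and $g_u \in \partial F(y_u)$. Moving from $y_{5k}$ to
  $y_{5k} - (s,0)$, where $s \ge 0$, increases $A_v$ by $s/v$, which is largest
  for $v = 5k$. Thus also $g_{5k} \in \partial F(y_{5k} - (s,0))$.

  Let $f_{x,k}$ be the Moreau envelope of $F$ with parameter $k$. The claims on
  its gradient follow from~\eqref{eqn:moreau}. It is measurable in $x$ because
  the supremum over $v$ and the infimum over $y$ may be restricted to
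  rationals.
\end{proof}

Our losses are
\begin{equation}
  \label{eqn:losses}
  \ell_{x,k}(\theta) := f_{x,k}(\theta)
  + \frac{1}{k}\Big(\sqrt{1 + \theta_1^2} + \frac{\theta_2^2}{2}\Big).
\end{equation}
They are strictly convex, their gradients are $(2/k)$-Lipschitz, and
$\norm{\nabla \ell_{x,k}(\theta)} \le 2 + |\theta_2|$. For $P \in \Pl$, write
$(X,K) \sim P$, $\mu_P = \E_P[1/K] > 0$ and $\Psi_P(t) = \E_P[\psi(t,X)]$.
Lemma~\ref{lemma:interpolate} gives
\begin{equation}
  \label{eqn:partials}
  \Big|\partial_1 L_P(\theta) - \frac{\mu_P \theta_1}{\sqrt{1 + \theta_1^2}}\Big|
  \le \frac{\mu_P}{5},
  \qquad
  |\partial_2 L_P(\theta) - \mu_P \theta_2| \le 1.
\end{equation}
Integrating along rays from the origin shows that $L_P$ is coercive, so the
family is regular. By~\eqref{eqn:partials}, if $\mu_P \ge \eta$ then the
minimizer of $L_P$ lies in the box
\[
  B_\eta := [-1,1] \times [-1/\eta, 1/\eta].
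\]
On the axis, $\nabla f_{x,k}(u^2,0) = g_u(x)$ if $5k \le u$, and otherwise the two
vectors differ by at most $3$. Hence for $u \ge 5$,
\begin{equation}
  \label{eqn:axis}
  \norm{\nabla L_P(u^2, 0)} \le |\Psi_P(t(u))| + \frac{1}{u} + \mu_P
  + 3 P(5K > u).
\end{equation}

\subsubsection{Verifying Condition~S}
\label{sec:verify}

Let $\eps \in (0,1]$, and let $Q \in \Pl$ satisfy $\inf_t |\Psi_Q(t)| = 0$, as
every finitely supported $Q$ does. If $\mu_Q \ge \eps$, let $\theta \in B_\eps$
minimize $L_Q$. Otherwise, as $t(u)$ takes each value at arbitrarily large $u$,
inequality~\eqref{eqn:axis} provides $\theta$ on the axis with
$\norm{\nabla L_Q(\theta)} \le 2\eps$. In either case all losses have gradients of
norm at most $3/\eps$ at $\theta$. Contamination by any $Q' \in \Pl$ with weight
at most $\delta = \eps^2/3$ thus leaves the error at most $3\eps$.

\subsubsection{The lower bound}
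\label{sec:lower}

Let $\that$ have risk at most $\rho < \infty$ on $\Pfin$, and fix $k \in \N$.
Given $X_1^n$, run $\that$ on $(X_1,k), \ldots, (X_n,k)$ and return
$\widehat t = t(u_k(\that_1))$. This estimator is measurable if $\that$ is.

Let $Q$ be finitely supported on $\cX$, and let $P$ be the law of $(X,k)$ for
$X \sim Q$. For any $x_0 \in \cX$, put
$P' = (1 - \frac{1}{2n}) P + \frac{1}{2n}\pt_{(x_0,1)}$. Since
$\mu_{P'} \ge \frac{1}{2n}$, the bound~\eqref{eqn:partials} gives
$|\theta_2| \le 2n(\norm{\nabla L_{P'}(\theta)} + 1)$. Since also
$(P')^n \ge \frac12 P^n$, we obtain
\[
  \E_{P^n}|\that_2| \le 2n(2\rho + 1).
\]
Now $\partial_2 L_P(\that_1, 0) = \Psi_Q(\widehat t)$, and $\nabla L_P$ is
$(2/k)$-Lipschitz. Therefore
\[
  \E_{Q^n}|\Psi_Q(\widehat t)|
  \le \E_{P^n}\norm{\nabla L_P(\that)} + \frac{2}{k}\E_{P^n}|\that_2|
  \le \rho + \frac{4n(2\rho+1)}{k}.
\]
Taking the supremum over $Q$ and letting $k \to \infty$ proves that
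$\Root_n(\psi) \le \Slow_n$.

\subsubsection{The upper bound}

Let $\widehat t$ be an estimator for $\psi$, and put $\eta = n^{-1/5}$. If
$\mu_{P_n} \ge \eta$, let $\that \in B_\eta$ be the minimizer of $L_{P_n}$.
Otherwise let $\that = (u^2, 0)$ for the least $u \ge 5\max\{n, K_1, \ldots, K_n\}$
with $t(u) = \widehat t(X_1^n)$. Using~\eqref{eqn:axis} in the second case, we
have in both cases
\begin{align*}
  \norm{\nabla L_P(\that)} \le {}& |\Psi_P(\widehat t)|
  + \sup_{B_\eta}\norm{\nabla L_{P_n} - \nabla L_P} \\
  &+ \frac1n + \eta + |\mu_{P_n} - \mu_P| + 3P\big(K > \max_i K_i\big).
\end{align*}
The box $B_\eta$ has an $\eta$-net of $C\eta^{-3}$ points. On it the gradients are
$2$-Lipschitz and bounded by $3/\eta$. By Hoeffding's inequality, the supremum
has expectation at most $C\eta + C\eta^{-1}\sqrt{\log(2/\eta)/n} \le C\eta$. Also
$\E|\mu_{P_n} - \mu_P| \le n^{-1/2}$, and by exchangeability the last probability
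has expectation at most $1/(n+1)$. Thus
\begin{equation}
  \label{eqn:transfer}
  \E\norm{\nabla L_P(\that)} \le \E|\Psi_P(\widehat t)| + C n^{-1/5}.
\end{equation}
This holds for all $P \in \Pfin$, which proves the theorem. When $\cX$ is
countable there is no question of measurability, and~\eqref{eqn:transfer} holds
for all $P \in \Pl$. \qed

\subsection{Proof of Theorem~\ref{thm:countable}}

We encode binary search for an integer whose digits are partly erased. Foster
et al.~\cite{Foster} use noisy binary search in a lower bound for gradient
queries. Here the estimator sees entire functions, so we arrange for a single
erasure to affect a whole branch of the search.

Let $\cX$ be the countable set of sequences $(x_j)_{j \ge 0}$ with entries in
$\{0, 1, ?\}$, all but finitely many equal to $0$. For an integer $t \ge 0$ with
binary digits $t_j$, find the largest $j$ with $x_j \in \{0,1\}$ and
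$x_j \ne t_j$, and set $\psi(t,x) = t_j - x_j$. If there is no such $j$, set
$\psi(t,x) = 0$. Put $\psi(t,x) = -1$ at negative integers, and interpolate
linearly in $t$.

This function is $2$-Lipschitz, and for each $x$ it equals $1$ for all large
$t$. By dominated convergence and the intermediate value theorem, $\Psi_Q$ has a
root for \emph{every} distribution $Q$. Section~\ref{sec:verify} therefore
verifies Condition~S on all of $\Pl$ for the losses~\eqref{eqn:losses}. It
remains to show that $\Root_n(\psi) \ge 1$.

Fix $m \in \N$ and $p \in (0,\frac12)$, and draw $s$ uniformly from
$\{0, \ldots, 2^m - 1\}$. Let $Q_s$ be the law of the binary expansion of $s$
after each of the digits $0, \ldots, m-1$ is independently replaced by ``$?$''
with probability $p$. For an integer $t \ge 0$ other than $s$, the highest digit
at which $t$ and $s$ differ survives with probability at least $1-p$. In that
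case $\psi(t,X) = \operatorname{sign}(t-s)$. Hence
$\operatorname{sign}(t-s)\Psi_{Q_s}(t) \ge 1 - 2p$. This also holds at negative
integers, so interpolation gives
\[
  |\Psi_{Q_s}(t)| \ge 1 - 2p \quad \text{for all real } t
  \text{ with } |t - s| \ge 1.
\]
Let $J \sim \mathrm{Binomial}(m, p^n)$ count the digits erased in all $n$
observations. Given the sample, $s$ is uniform on a set of $2^J$ integers. At
most two integers are at distance less than $1$ from $\widehat t$, so for any
estimator
\[
  \mathbb{P}(|\widehat t - s| < 1) \le 2\,\E[2^{-J}] = 2(1 - p^n/2)^m.
\]
Thus $\Root_n(\psi) \ge (1-2p)\big(1 - 2(1 - p^n/2)^m\big)$. Let $m \to \infty$,
then $p \to 0$, and apply Theorem~\ref{thm:embed}. \qed

\subsection{Proof of Theorem~\ref{thm:zfc}}

Let $\cX = \{0,1\}^\N$, with fair coin-tossing measure $\lambda$. Let
$U_1, U_2, \ldots$ be a computable list of the sets that depend on finitely many
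coordinates and have $\lambda(U_j) \le \frac12$. Define
\[
  \psi(j, x) = 1\{x \notin U_j\} \quad \text{for } j \in \N,
\]
interpolate linearly, and let $\psi$ be constant in $t \le 1$. Each finite subset
of $\cX$ lies in some $U_j$, so $\psi$ is an estimating function. The family in
the theorem is~\eqref{eqn:losses} for this $\psi$.

\subsubsection{The upper bounds}

These estimators follow Ben-David et al.~\cite{BHMSY}. Given a rule that assigns
a finite set $G$ to each sample, let $\widehat t$ be the least $j$ with
$U_j \supset G$. Its risk is at most $\mathbb{P}(X_{n+1} \notin G)$.

For a countable subfamily, the $X_i$ take values in a countable set. Fix an
injection $\iota$ of that set into $\N$, and take
$G = \{x \mid \iota(x) \le \max_i \iota(X_i)\}$. By exchangeability the risk is at
most $1/(n+1)$. Inequality~\eqref{eqn:transfer} gives the second claim of
part~(i).

Under the continuum hypothesis, $\cX$ has a well-ordering $\preceq$ in which each
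point has countably many predecessors. For each $y$, fix an injection
$\iota_y : \{x \mid x \preceq y\} \to \N$. If $y$ is the $\preceq$-largest sample
point, take
\[
  G = \{x \preceq y \mid \iota_y(x) \le \max_i \iota_y(X_i)\}.
\]
Among $n+1$ observations, choose an index at which the largest point $y$ occurs
and an index at which $\iota_y$ is largest. If we omit any other observation,
the set $G$ built from the remaining $n$ contains it. By exchangeability,
$\Root_n(\psi) \le 2/(n+1)$, and Theorem~\ref{thm:embed} gives part~(ii).

\subsubsection{The lower bound for measurable estimators}

Let $\Sigma \subset \ell_1$ be the set of probability vectors on $\N$. Each
$\psi(t,\cdot)$ is nonnegative and is a convex combination of the functions
$\psi(j,\cdot)$. After averaging over its randomization, an estimator
$\widehat t$ is therefore described by a map $p : \cX^n \to \Sigma$. Suppose that
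$Q = \frac1N\sum_{\beta \in H} \pt_{r_\beta}$, where $|H| = N$, and write
$r_\alpha = (r_{\alpha_1}, \ldots, r_{\alpha_n})$ for $\alpha \in H^n$. The risk at
$Q$ is
\begin{equation}
  \label{eqn:finite-risk}
  \frac{1}{N^{n+1}} \sum_{\alpha \in H^n} \sum_{\beta \in H} \sum_{j}
  p_j(r_\alpha)\, 1\{r_\beta \notin U_j\}.
\end{equation}
If $p$ is Borel, draw the $r_\beta$ independently from $\lambda$. When $\beta$ does
not occur in $\alpha$, the point $r_\beta$ is independent of $p(r_\alpha)$, and the
sum over $j$ has expectation at least $\frac12$. The worst-case risk is thus at
least $\frac12(1 - 1/N)^n$ for every $N$. The reduction in
Section~\ref{sec:lower} preserves measurability, so $\Sup_n \ge \frac12$. This
completes part~(i).

\subsubsection{The lower bound in the random real model}

Let $\kappa = \aleph_\omega$. A set or function on $\cX^\kappa$ is \emph{Baire} if it
depends in a Borel way on countably many coordinates. Forcing with the measure
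algebra of $(\cX^\kappa, \lambda^\kappa)$ adds a generic point
$r = (r_\beta)_{\beta < \kappa}$. We use two standard facts about this
forcing~\cite{Kunen}.
\begin{enumerate}
\item[(a)] Conditions are Baire sets of positive measure, modulo null sets, and
  the condition $A$ forces $r \in A$.
\item[(b)] For each name for an element of a Polish space, there is a Baire
  function $q$ in the ground model such that the name is forced to equal $q(r)$.
\end{enumerate}

Suppose that a condition $A$ forces some map $p : \cX^n \to \Sigma$ to have
worst-case risk at most $\rho$, for some $n$ and some rational $\rho < \frac12$.
We work in the ground model. Let $T_0$ be a countable set of coordinates that
determines $A$. For each $\alpha \in \kappa^n$, fact~(b) provides a Baire function
$q^\alpha : \cX^\kappa \to \Sigma$ such that $A$ forces $p(r_\alpha) = q^\alpha(r)$. Let
$T(\alpha)$ be a countable set of coordinates that determines $q^\alpha$. Choose
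$N$ with $\frac12(1 - 1/N)^n > \rho$.

We claim that there is $H \subset \kappa \setminus T_0$ with $|H| = N$ such that
\begin{equation}
  \label{eqn:free}
  \beta \notin T(\alpha) \quad \text{for all } \beta \in H
  \text{ and } \alpha \in (H \setminus \{\beta\})^n.
\end{equation}
The argument is Kuratowski's~\cite{Kuratowski}. Take disjoint sets
$\Lambda_1, \ldots, \Lambda_N \subset \kappa \setminus T_0$ with
$|\Lambda_i| = \aleph_i$. For $i = N, \ldots, 1$ in turn, choose
$\beta_i \in \Lambda_i$ outside every $T(\alpha)$ for which the entries of $\alpha$
lie in
\[
  \Lambda_1 \cup \cdots \cup \Lambda_{i-1} \cup \{\beta_{i+1}, \ldots, \beta_N\}.
\]
This excludes at most $\aleph_{i-1}$ points, so a choice exists. The set
$H = \{\beta_1, \ldots, \beta_N\}$ satisfies~\eqref{eqn:free}.

Let $V$ be the Baire function on $\cX^\kappa$ obtained from~\eqref{eqn:finite-risk}
by replacing $p(r_\alpha)$ with $q^\alpha(r)$. By~\eqref{eqn:free}, if $\beta$ does
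not occur in $\alpha \in H^n$, then under $\lambda^\kappa$ the coordinate
$\beta \in H$ is independent of the pair $(1_A, q^\alpha)$. The calculation for
measurable estimators now gives
\[
  \E_{\lambda^\kappa}[V \mid A] \ge \tfrac12(1 - 1/N)^n > \rho.
\]
So $A \cap \{V > \rho\}$ has positive measure and is a condition stronger than $A$.
By fact~(a), it forces the risk of $p$ at $\frac1N\sum_{\beta \in H}\pt_{r_\beta}$ to
exceed $\rho$, a contradiction.

Thus $\Root_n(\psi) \ge \frac12$ for all $n$ in the extension.
Theorem~\ref{thm:embed} is a theorem of ZFC, so it holds there and gives
part~(iii). Finally, if ZFC is consistent, it remains so together with the
continuum hypothesis, or together with any statement forced by the measure
algebra. The independence assertion follows. \qed

\section{Discussion}
\label{sec:discussion}

For minimization, one criterion serves in all finite dimensions~\cite{AD}. For
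stationarity, resistance to a small contamination settles the problem on the
line but not in the plane. Near minimizers form a convex set in every
dimension, while nearly stationary points need do so only when $d = 1$. The
losses~\eqref{eqn:losses} exploit this difference: all their population
minimizers satisfy $|\theta_1| \le 1$, yet the estimator that
attains~\eqref{eqn:transfer} may return points with arbitrarily large $\theta_1$.

As in~\cite{BHMSY}, the independence statement relies on an uncountable sample
space and on estimators that need not be measurable.
Theorem~\ref{thm:countable} and part~(i) of Theorem~\ref{thm:zfc} need no
set-theoretic hypotheses. They leave room for a combinatorial characterization
of the countable solvable families, but by Theorem~\ref{thm:embed} it would also
have to decide which estimating functions on countable spaces have vanishing
minimax risk. Finding one is an open problem. We also do not know whether
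Condition~S is necessary for randomized estimators when $d \ge 2$, and we have
not treated constrained problems or losses that take infinite values.

\end{document}
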